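# LRU Caches with *Cache on kth Request* Insertion: W = L Is the Only Window Ratio for Which the RCW Approximation Is Always Locally Stable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Selective insertion protects small caches from rarely requested objects. With *Cache on kth request*, an object is inserted after $k$ requests, each within a window $W$ of the one before. Carlsson and Eager tie $W$ to the current eviction age $L$ of an LRU cache, approximate the result by a fixed "request count window" (RCW) cache, and support the approximation by simulation. The tie creates a delayed feedback loop of gain $k-1$, which existing proofs do not cover. Under the independent reference model, we determine the ratios $W/L$ for which this loop is always locally stable. For $W=L$, we prove that the LRU cache tracks the RCW cache for every $k\ge2$ and every popularity distribution, provided that the number of insertions per window exceeds a fixed power of $k\log C$, where $C$ is the capacity. The cache may start from approximately correct transferred state, or from no state with a slowly growing window. For fixed $k$, Zipf popularities, and a cache holding at most a fixed fraction of the objects, tracking lasts for $e^{\Omega(C)}$ requests. For every ratio $W/L\ne1$, we construct a value of $k$ and a two-class workload for which, in large caches, an arbitrarily small error in the initial window grows into a constant error in the hit rate. Arbitrary initial states are not treated.

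## 1 Introduction

A provider that rents a cache for the busy part of each day must predict how the cache will perform after it is switched on. Carlsson and Eager [1] base this prediction on RCW caches, which retain an object for a fixed number of requests after its last use. They obtain exact RCW expressions for *Cache on kth request* insertion and use them to choose the capacity and rental period of an LRU cache. This step requires the LRU cache to behave as if its eviction age were constant.

For $k=1$ this is well understood [3], [6], since the eviction age is determined by the number of distinct recently requested objects. For $k\ge2$, the LRU cache of [1] forgets a caching candidate when it becomes older than every cached object. A long eviction age then lets more candidates advance. These are inserted up to $k-1$ windows later, which shortens the eviction age. The loop has gain $k-1$, so for $k\ge3$ a direct error estimate grows geometrically with time. It is not evident that such a cache has a characteristic time at all.

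In this paper, we analyze the loop under the independent reference model, with the candidate window $W$ equal to $\theta$ times the eviction age $L$.

First, we show that for $\theta=1$ the occupancy of every object follows a small sinusoidal change in the window with a phase lag between $0$ and $\pi$. This holds for all popularities, frequencies, and values of $k$. It yields a stability margin that does not depend on the popularity distribution.

Second, we turn this margin into a non-asymptotic bound for the finite stochastic system. Third, we show that no other value of $\theta$ admits such a bound. Our findings are as follows.

- For $\theta=1$, an LRU cache that receives approximately correct state at instantiation stays between two nearly identical RCW caches, with high probability (Theorem 1 and Corollary 1). This requires many insertions per window. It lasts for a time exponential in their number, up to factors polynomial in $k\log C$ in the exponent.
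- A cache with no transferred state and no knowledge of the popularities reaches the same regime by growing its window slowly until it is full.
- For Zipf popularities with fixed exponent, fixed $k$, and $C$ at most a fixed fraction of the objects, the hit rate error is $O(\sqrt{\log C/C})$ over polynomially many windows, once any initial error has decayed.
- For every $\theta\ne1$ there are a value of $k$ and a two-class workload for which the RCW operating point is unstable and the predicted hit rate becomes wrong by a constant (Theorem 2).

Thus the choice $W=L$, under which the formulas of [1] are simplest, is also the only one that is locally stable for all $k$ and all popularities.

**Roadmap:** Section 2 defines the system. Section 3 analyzes the feedback loop for $W=L$, and Section 4 applies this analysis to dynamic instantiation. Section 5 treats $W\neq L$. Sections 6 and 7 contain related work and conclusions.

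## 2 System Description and Metrics

**Workload Assumptions:** Requests are indexed by $n\in\mathbb Z$. Each is independently for object $i$ with probability $p_i>0$, $1\le i\le N$. The policies below depend only on the order of the requests. The request volume may therefore vary arbitrarily, as long as request times are independent of the objects requested. We fix integers $k\ge2$ and $1\le C<N$.

**Cache Policies:** After request $n$, the system has an integer window $L_n\ge0$, with $L_n\le L_{n-1}+1$. Each request receives a count in $\{1,\dots,k\}$. Suppose that the previous request for the same object was request $n'$, with count $j$. Request $n$ then has count

- $k$, if $j=k$ and $n-n'\le L_{n-1}$;
- $j+1$, if $j<k$ and $n-n'\le\theta L_{n-1}$;
- $1$, otherwise.

The cache list $S_n$ consists of the objects whose latest request is among the last $L_n$ requests and has count $k$.

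An RCW cache keeps $L_n$ constant. Under the *LRU rule*, $L_n$ is the smallest window, at most $L_{n-1}+1$, that gives $|S_n|=C$. If there is no such window, then $L_n=L_{n-1}+1$. Once the list is full it stays full, replacement is LRU, and $L_n$ is the eviction age. For $\theta=1$ this is the policy simulated in [1, Section 3.4].

**Instantiation:** We consider two ways to start.

- *Transfer start.* As in the RCW analysis of [1], an upstream system maintains the counts, with $L_n=L_0$ for $n\le0$. The LRU rule applies from request 1. Transferred members of the list hold LRU positions, but their content is stored only when they are next requested.
- *Ramp start with slope $\delta$.* No state is transferred, and $L_n=\lfloor\delta n\rfloor$ for $n\ge0$. The LRU rule applies from the first request at which this window would give $|S_n|\ge C$.

In both cases, request $n\ge1$ is a hit if its object is in $S_{n-1}$ and was also requested among requests $1,\dots,n-1$.

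**Metrics:** Until Section 5, let $\theta=1$. Put $q_i(\ell)=1-(1-p_i)^\ell$. The mean occupancy, hit rate, and insertion rate of an RCW cache with window $\ell$ are [1]
$$A=\sum_i q_i(\ell)^k,\qquad H=\sum_i p_iq_i(\ell)^k,\qquad I=\sum_i p_iq_i(\ell)^{k-1}-H .$$
Let $L$ be the real value of $\ell$ for which $A=C$. Table 1 defines the remaining parameters.

**Table 1: Workload parameters**

| Notation | Definition |
|---|---|
| $r_i$ | $p_iL$, mean requests for object $i$ per window |
| $\lambda_i$ | $1-e^{-r_i}$ |
| $d_i$ | $r_ie^{-r_i}\lambda_i^{k-1}$ |
| $D$ | $\sum_i d_i$, insertions per window (the Poisson form of $LI$) |
| $\Lambda$ | $k\ln(eC/D)$ |

We have $L>1$, $q_i(L)\le p_iL$, and $d_i\le\lambda_i^k$. Also, $0\le e^{-pL}-(1-p)^L\le Lp^2e^{-pL}\le p$. Hence
$$D\le C\le L,\qquad 0\le C-\sum_i\lambda_i^k\le k. \tag{1}$$
In particular, $\Lambda\ge2$. The letter $B$ denotes a power of $\Lambda$ with an absolute exponent, which may change from line to line. The symbols $B_0,B_1,B_2$ and $M$ denote fixed powers of this kind.

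## 3 Feedback Analysis for W = L

Section 3.1 linearizes the occupancy, Section 3.2 proves that the linearized loop is stable, and Section 3.3 bounds the random fluctuations. Only Lemmas 3 and 4 are needed in Section 4.

### 3.1 Occupancy under a Moving Window

Give the requests artificial times $\dots<t_0\le0<t_1<\dots$ that form an independent Poisson process of rate $L$. The objects then receive independent Poisson request streams, with rates $r_i$. For $t_n\le t<t_{n+1}$, let
$$w(t)=t-t_{n-L_n+1},\qquad x(t)=w(t)-1 .$$
Call a function $u$ *admissible* if $s-u(s)$ is nondecreasing. Both $w$ and its left-limit version $w_-$ are admissible.

For a function $u$ and a number $v$, let $Z(t;u,v)$ be the number of objects whose last $k$ request times $s_k<\dots<s_1\le t$ satisfy
$$t-s_1\le v,\qquad s_j-s_{j+1}\le u(s_j)\quad(1\le j<k).$$
This number is nondecreasing in $u$ and $v$. If $u,v\le2$, it depends on $u$ only on $[t-2k,t]$. The size of the cache list at time $t$ is $Z(t;w_-,w(t))$.

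Let $f_r(y)=re^{-ry}/(1-e^{-r})$ on $[0,1]$. With $*$ denoting convolution, define
$$K=\sum_i\frac{d_i}{D}\sum_{j=1}^{k-1}f_{r_i}^{*j},\qquad \mathcal L(t;u,v)=v-1+\big(K*(u-1)\big)(t).$$
The kernel $K$ is nonnegative, is supported in $[0,k-1]$, and has integral $k-1$.

For $0\le b\le1/(4\Lambda)$ we have
$$\sum_i d_i(1+r_i)e^{br_i}\le BD. \tag{2}$$
To see this, let $\kappa=\ln(eC/D)$. A term with $r_i\le2\kappa$ is $O(\kappa d_i)$. A term with $r_i>2\kappa$ is $O(\lambda_i^ke^{-r_i/2})=O(\lambda_i^kD/C)$, and these terms sum to $O(D)$ by (1). Since $f_r\le1+r$, it also follows that $\|K\|_\infty\le B$.

**Lemma 1.** *Let $u,v$ be deterministic, with $|u-1|\le b$ and $|v-1|\le b$, where $b\le1/(4\Lambda)$. Then*
$$|\mathbb EZ(t;u,v)-C-D\mathcal L(t;u,v)|\le Bb^2D+k.$$

*Proof.* Consider one object and omit its index. Changing $u$ at one point does not affect the expectation, so take $u(t)=v$. Define
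$$(\mathcal A_u\phi)(s)=\int_0^{u(s)}re^{-ry}\phi(s-y)\,dy .$$
The object is counted with probability $(\mathcal A_u^k1)(t)$, and
$$\mathcal A_u^k1-\lambda^k=\sum_{j=0}^{k-1}\lambda^{k-1-j}\mathcal A_u^j(\mathcal A_u1-\lambda).$$
Here $\mathcal A_u1-\lambda=re^{-r}(u-1)+O(b^2r^2e^{-r}e^{br})$.

Concavity of $y\mapsto1-e^{-ry}$ gives $\|\mathcal A_u-\mathcal A_1\|\le b\lambda$ in the supremum operator norm. Hence $\|\mathcal A_u^j-\mathcal A_1^j\|\le2kb\lambda^j$ for $j<k$. Also, $\mathcal A_1^j$ is convolution with $\lambda^jf_r^{*j}$. The sum is therefore
$$d\sum_{j=0}^{k-1}f_r^{*j}*(u-1)+O\big(k^2b^2d(1+r)e^{br}\big).$$
Sum over the objects and apply (1) and (2). ∎

### 3.2 A Phase Inequality

Let $g_r(z)$ be the Laplace transform of $f_r$, and put
$$P_r=1+g_r+\dots+g_r^{k-1},\qquad \Phi=1+\widehat K=\sum_i\frac{d_i}{D}P_{r_i}.$$
For a full cache, Lemma 1 suggests the equation $x+K*x\approx0$. We must therefore keep $\Phi$ away from zero in the right half-plane. The weights $d_i/D$ are arbitrary, so we look for a single half-plane that contains the values of every $P_r$.

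**Lemma 2.** *For $r,\omega>0$, the number $g=g_r(\mathrm i\omega)$ satisfies*
$$-\operatorname{Im}g\ge|g|^2\,|1-g|,\qquad |1-g|^2\le8(1-|g|^2). \tag{3}$$
*Consequently, for $\operatorname{Re}z\ge0$ and $\operatorname{Im}z\ge0$,*
$$\operatorname{Re}P_r(z)-1200k\operatorname{Im}P_r(z)\ge2/3. \tag{4}$$

*Proof.* Let $m$ be the mean of $f_r$. Then $m\le\min(1/2,1/r)$ and $|1-g|\le\omega m$. With $\beta(z)=z/(1-e^{-z})$, we have $1/g_r(z)=\beta(r+z)/\beta(r)$ and $m=\beta'(r)/\beta(r)$. Since $\beta(z)=\frac z2+\frac z2\coth\frac z2$,
$$\frac{\operatorname{Im}\beta(r+\mathrm i\omega)}{\omega}=\frac12+\frac12\cdot\frac{(\sinh r-r)+r(1-\sin\omega/\omega)}{(\cosh r-1)+(1-\cos\omega)}. \tag{5}$$
The hyperbolic and circular Cusa–Huygens inequalities state that
$$\sinh r-r\le\frac r3(\cosh r-1),\qquad 1-\frac{\sin\omega}{\omega}\ge\frac13(1-\cos\omega).$$
The first follows by comparing power series. The second holds because $\omega-3\sin\omega/(2+\cos\omega)$ has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$.

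Together they show that the last fraction in (5) is at least $(\sinh r-r)/(\cosh r-1)$, which is its limit as $\omega\to0$. Thus (5) is at least $\beta'(r)$, and
$$-\operatorname{Im}g/|g|^2=\operatorname{Im}(1/g)\ge\omega m\ge|1-g| .$$

Next,
$$1-|g|^2=\frac{\omega^2}{r^2+\omega^2}\left(1-\frac{(r/2)^2}{\sinh^2(r/2)}\cdot\frac{\sin^2(\omega/2)}{(\omega/2)^2}\right).$$
Both $y^2/\sinh^2y$ and $\sin^2y/y^2$ are at most $1/(1+y^2/3)$. For the latter, use $\csc^2y\ge y^{-2}+1/3$ on $(0,\pi)$ and $\sin^2y\le1$ beyond. Hence $1-|g|^2\ge\omega^2/(12+r^2+\omega^2)$, and so
$$\frac1{1-|g|^2}\le1+\frac4{\omega^2m^2}\le\frac8{|1-g|^2}.$$
This proves (3).

Now write $P=P_r(\mathrm i\omega)$ and $a=|1-g|$. For $k=2$, (3) gives $-\operatorname{Im}P\ge a|g|^2$. For $k\ge3$, the identity $P=(1-g^k)/(1-g)$ gives
$$-\operatorname{Im}P\ge\frac{-\operatorname{Im}g}{a^2}-\frac{|g|^k}{a}\ge\frac{|g|^2(1-|g|^{k-2})}{a}\ge\frac{|g|^2}{a+16/((k-2)a)} .$$
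The last step uses $|g|^{k-2}\le e^{-y}\le1/(1+y)$ with $y=(k-2)a^2/16$. In particular, $\operatorname{Im}P\le0$ for every $k$.

If $|g|\le1/4$, then $\operatorname{Re}P\ge2/3$. If $a\le1/k$, then $\operatorname{Re}g^j\ge1-j/k$, so $\operatorname{Re}P\ge1$. In the remaining case, the bounds above give $-\operatorname{Im}P\ge1/800$, while $\operatorname{Re}P\ge-k$. Thus (4) holds on the positive imaginary axis.

It also holds on the nonnegative real axis, where $P_r\ge1$. Its left side is bounded and harmonic in the quadrant, so the minimum principle for bounded harmonic functions completes the proof. ∎

Let $R$ be the resolvent of $K$, defined by $R+K*R=K$. For functions supported on a right half-line, the equation $\phi+K*\phi=y$ has the unique solution $\phi=y-R*y$.

We use the Paley–Wiener theorem in the following form. A function that is analytic in $\operatorname{Re}z>a$, with bounded $L^2$ norms on vertical lines, is the Laplace transform of a function $\phi$ on $[0,\infty)$. The supremum of those norms equals $\sqrt{2\pi}\,\|e^{-at}\phi\|_2$.

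**Lemma 3.** *Let $\sigma=10^{-5}k^{-3}$. There is a fixed power $M$ of $\Lambda$ such that $1+\int_0^\infty e^{\sigma t}|R(t)|\,dt\le M$.*

*Proof.* Inequality (4) is preserved by averaging, so it holds for $\Phi$. By conjugate symmetry, $|\Phi|\ge1/(2000k)$ on $\operatorname{Re}z\ge0$. Since $|\Phi'|\le ek^2$ on $\operatorname{Re}z\ge-1/k$, we obtain $|\Phi|\ge1/(4000k)$ on $\operatorname{Re}z\ge-2\sigma$.

As $\widehat R=\widehat K/\Phi$, the Paley–Wiener theorem gives $\|e^{2\sigma t}R\|_2\le4000k\|e^{2\sigma t}K\|_2\le B$. Now apply the Cauchy–Schwarz inequality. ∎

### 3.3 Uniform Fluctuation Bound

The actual window depends on the requests. We therefore need a bound that holds for all admissible windows at once.

**Lemma 4.** *For every $B_0$ there is a $B_1$ with the following property. Let $b\le1/B_1$ and $b^2D\ge B_1$, and fix an interval of unit length. Except with probability $De^{-b^2D/B_1}$,*
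$$|Z(t;u,v)-C-D\mathcal L(t;u,v)|\le bD/B_0$$
*holds simultaneously for all $t$ in the interval, all $v$ with $|v-1|\le b$, and all admissible $u$ with $|u-1|\le b$ on $[t-2k,t]$.*

*Proof.* Take a grid of mesh $h=1/\lceil B_2/b\rceil$, with $B_2$ chosen below. Fix a grid point $t'$ and consider $t\in[t',t'+h)$.

*Reduction to finitely many windows.* Extend $u$ by its endpoint values outside $[t-2k,t]$, and put $\tau(s)=s-u(s)$. On each cell $[jh,(j+1)h)$ within $[t'-2k,t'+h]$, the function $u$ lies between
$$u^-=jh-h\lfloor\tau((j+1)h)/h\rfloor-h\quad\text{and}\quad u^+=(j+1)h-h\lfloor\tau(jh)/h\rfloor .$$
Round $v$ down and up to grid values $v^\pm$, and clip all four bounds to $[1-b,1+b]$.

The integers $\lfloor\tau(jh)/h\rfloor$ form a nondecreasing sequence whose length and range are $O(k/h)$. Hence only $e^{O(k/h)}$ pairs $(u^\pm,v^\pm)$ arise, and $\int(u^+-u^-)=O(kh)$. Replacing $(u,v)$ by either bound changes $\mathcal L$ by at most $Bh$. By monotonicity of $Z$, it suffices to treat these deterministic pairs, at a cost of $BhD$. Fix one such pair $(u,v)$.

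*Reduction to time $t'$.* Let $U$ be the number of objects whose contribution to $Z(t;u,v)$ changes during $[t',t'+h)$. A change can occur in two ways:

- The object's age reaches $v$, and its preceding $k-1$ inter-request gaps are at most $1+b$.
- The object is requested, and its latest $k-1$ gaps are at most $1+b$. In addition, either the latest gap is within $b$ of 1, or the $k$th latest gap exceeds $1-b$.

With $\lambda_\pm=1-e^{-r(1\pm b)}$, the total rate of these events for one object is at most
$$2re^{-r(1-b)}\lambda_+^{k-1}+2br^2e^{-r(1-b)}\lambda_+^{k-2}=O\big(d(1+r)e^{br}\big).$$
Here we used $\lambda_+\le(1+b)\lambda$ and $r/\lambda\le1+r$. By (2), $\mathbb EU\le BhD$. Moreover,
$$|Z(t;u,v)-\mathbb EZ(t;u,v)|\le|Z(t';u,v)-\mathbb EZ(t';u,v)|+U+\mathbb EU .$$

*Concentration.* Write $Z(t';u,v)=Z_0+Y$, where $Z_0=Z(t';1,1)$ is the same for all pairs. Each of $Z_0$, $Y$ and $U$ is a sum of independent terms in $[-1,1]$. Their variances are at most $kD$, $\sum_i(\lambda_{i,+}^k-\lambda_{i,-}^k)\le BbD$, and $BhD$, respectively.

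For such a sum with variance $V$, Bernstein's inequality bounds the probability of a deviation exceeding $a$ by $2e^{-a^2/(2V+2a)}$. Take $a=bD/(8B_0)$. The probability that any of these sums, for any pair, deviates from its mean by more than $a$ is at most
$$2e^{-b^2D/B}+e^{O(k/h)}e^{-bD/B}. \tag{6}$$
Otherwise, by Lemma 1, the total error is at most $3a+BhD+Bb^2D+k$.

Choose $B_2$ so that $BhD\le a$. For sufficiently large $B_1$, the hypotheses give $Bb^2D+k\le2a$, so the error is below $bD/B_0$. They also make the exponent $O(k/h)=O(kB_2/b)$ in (6) at most half of $bD/B$. Finally, sum (6) over the $O(B_2/b)=O(B_2D/B_1)$ grid points. ∎

## 4 Dynamic Instantiation Analysis

### 4.1 Tracking the RCW Window

**Theorem 1.** *There is an absolute constant $c$ such that the following holds with $B=\Lambda^c$, for every $k\ge2$, every popularity distribution, and every $1\le C<N$. Let $\theta=1$, $0<\varepsilon\le1$, $0<\delta\le1/B$, and $n^*\ge1$. Use either*

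- *a transfer start with $|L_0/L-1|\le\delta$, and put $n_s=0$; or*
- *a ramp start with slope $\delta$, and put $n_s=2L/\delta$.*

*Then, except with probability at most*
$$p_{\rm fail}=c\,C\,(1+n^*/L)\,e^{-\varepsilon^2D/B},$$
*every $n$ with $n_s<n\le n^*$ satisfies*
$$\left|\frac{L_n}{L}-1\right|\le\varepsilon+B\delta\exp\left(-\frac{n-n_s}{ck^3L}\right). \tag{7}$$

When $D\ge1$, the slope $\delta=(k\ln(eC))^{-c}$ is allowed. The ramp start therefore needs no knowledge of the popularities.

*Proof.* It suffices to prove (7) with first term $B\varepsilon$, assuming that $\varepsilon,\delta\le1/B$ and $\varepsilon^2D\ge B$ for a sufficiently large power $B$. The stated form then follows by rescaling $\varepsilon$ and enlarging $c$. If the last assumption fails, the stated $p_{\rm fail}$ exceeds 1.

*Step 1: The good event.* Let $\gamma=1/(8kM)$ and $T=\lceil2n^*/L\rceil+3$. Apply Lemma 4 with $B_0\ge2/\gamma$ to every unit interval of $[0,T]$ and every $b=2^j\varepsilon\le1/B_1$, $j\ge0$. Rounding a general $b$ up to one of these values gives
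$$|Z(t;u,v)-C-D\mathcal L(t;u,v)|\le\gamma bD \tag{8}$$
for all $t\in[0,T]$, all $b\in[\varepsilon,1/(2B_1)]$, and all $u,v$ as in that lemma. The exceptional probability is at most $2TDe^{-\varepsilon^2D/B_1}$.

We also require that $|t_n-t_{n'}-(n-n')/L|\le\varepsilon$ whenever $-20kL\le n'\le n\le n^*+1$ and $n-n'\le10kL$. Apply the maximal Chernoff bound for sums of exponential variables to blocks of $\lceil10kL\rceil$ requests. The requirement fails with probability $O(T)e^{-\Omega(\varepsilon^2L/k)}$, which is small enough because $L\ge D$.

The rest of the proof is deterministic, on the intersection of these events. Since $1/L\le\varepsilon$, for $t_n\le t<t_{n+1}$ we have
$$|w(t)-L_n/L|\le2\varepsilon \tag{9}$$
whenever either quantity is at most 2.

*Step 2: Filling the list.* Let $n_f$ be the first request at which the LRU rule gives a full list, and let $t_f=t_{n_f}$. We show that $n_f\le n_s+2L$ and
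$$|x(s)|\le\delta':=4k(\delta+\varepsilon)\qquad\text{for }t_f-3k\le s<t_f. \tag{10}$$

For a transfer start, put $\delta_1=\delta+2\varepsilon$. Then $|x|\le\delta_1$ on $[-3k,t_1)$. For $1\le n<n_f$ we have $L_n=L_0+n$ and $|S_n|<C$, so $x\ge-\delta_1$ continues to hold. By (8) with $b=k\delta_1$,
$$Z(t;1-\delta_1,1+k\delta_1)\ge C+D\delta_1(1-k\gamma)>C .$$
Monotonicity of $Z$ gives $x(t)<k\delta_1$ for $t_1\le t<t_f$. This proves both claims. It also proves the required bound for $n<n_f$, including the case $n_f>n^*$.

For a ramp start, (8) gives
$$Z(t;1-2\varepsilon,1-2\varepsilon)<C<Z(t;1+2\varepsilon,1+2\varepsilon).$$
By (9) and monotonicity, the first inequality implies $\delta n_f>(1-4\varepsilon)L$. Suppose that the ramp lasts until $n_1=\lceil(1+5\varepsilon)L/\delta+3kL\rceil\le n_s$. Then the ramp window is at least $1+2\varepsilon$ throughout $[t_{n_1}-2k,t_{n_1}]$, and the second inequality ends the ramp. Thus $n_f\le n_1$. The interval in (10) contains at most $4kL$ requests, so these two bounds on $n_f$ give $|x|\le8\varepsilon+4k\delta\le\delta'$ there.

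*Step 3: The full list.* We claim that, from time $t_f$ on,
$$|x(t)|\le\eta(t):=\varepsilon+8kM\delta'e^{-\sigma(t-t_f)}. \tag{11}$$
Suppose otherwise, and let $t$ be the infimum of the times at which (11) fails.

Take any $s\in[t_f,t]$. By (10) and $e^{2k\sigma}\le2$, we have $|w_--1|\le2\eta(s)$ on $[s-2k,s]$. Hence $|(K*x)(s)|\le2(k-1)\eta(s)$. Apply (8) with $b=2k\eta(s)$, which is in the allowed range because $\varepsilon$ and $\delta$ are small. This gives
$$Z(s;w_-,1-b)<C<Z(s;w_-,1+b).$$
The list is full, so $Z(s;w_-,w(s))=C$, and therefore $|x(s)|<b$. We may now take $v=w(s)$ in (8) to obtain
$$|x(s)+(K*x)(s)|\le2k\gamma\,\eta(s)=\eta(s)/(4M).$$

Let $x_+$ equal $x$ from time $t_f$ on, and zero earlier. The earlier values of $x$ contribute at most $k\delta'\mathbf 1\{s\le t_f+k\}\le\eta(s)/(4M)$ to $(K*x)(s)$. Thus $y=x_++K*x_+$ satisfies $|y|\le\eta/(2M)$ on $[t_f,t]$.

Since $x_+=y-R*y$ and $\eta(s)\le e^{\sigma(t-s)}\eta(t)$, Lemma 3 gives $|x(t)|\le\eta(t)/2$. As $x$ is right-continuous, this contradicts the choice of $t$.

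Finally, Step 1 implies that $t_n-t_f\ge(n-n_f)/(2L)-1$ for $n\ge n_f$. Combining this with (9), (11), and $n_f\le n_s+2L$ completes the proof. ∎

### 4.2 Hit and Insertion Rates

For an RCW cache with transferred state, the probability that request $n$ is a hit is
$$H_n=\sum_ip_i\,q_i(\min\{n-1,L\})\,q_i(L)^{k-1}.$$
This equals $H$ once $n-1\ge L$. For integer $L$, its average over $1\le n\le L$ is $H+I-A/L$, the transient hit rate derived in [1].

**Corollary 1.** *In Theorem 1, let $\varepsilon\le1/(2k)$ and $1\le n\le n^*$. Suppose that either*

1. *the start is a transfer start with $\delta\le\varepsilon/B$; or*
2. *$n\ge n_s+(ck^3\ln(1/\varepsilon)+3k)L$.*

*Then the LRU cache satisfies*
$$(1-2\varepsilon)^kH_n-p_{\rm fail}\le\Pr(\text{request $n$ is a hit})\le(1+2\varepsilon)^kH_n+p_{\rm fail}.$$
*The probability that request $n$ causes an insertion differs from its RCW value $H+I-H_n$ by $O(k\varepsilon+p_{\rm fail})$.*

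*Proof.* On the event (7), all windows during the $2kL$ requests before $n$ lie between $\ell_-=\lceil(1-2\varepsilon)L\rceil$ and $\ell_+=\lfloor(1+2\varepsilon)L\rfloor$. Membership in $S_{n-1}$ is monotone in these windows. Hence $S_{n-1}$ contains the RCW list with window $\ell_-$ and is contained in the RCW list with window $\ell_+$.

Each $q_i$ is increasing and concave, with $q_i(0)=0$. Replacing $L$ by $\ell_\pm$ therefore changes each of the $k$ factors in $H_n$ by a factor within $1\pm2\varepsilon$. This proves the first claim.

The same argument applies to the event that request $n$ has count $k$, whose RCW probability is $H+I$. An insertion is a request that has count $k$ and is not a hit. ∎

### 4.3 Zipf Popularity Distributions

Let $p_i\propto i^{-\alpha}$ and $C\le\chi N$, where $k$, $\alpha\ge0$ and $\chi<1$ are fixed and $C\to\infty$. For $j=\lceil C/\chi\rceil\le N$, (1) gives $\lambda_j^k\le\chi$, so $r_j=O(1)$. Hence $r_i=O(1)$ for all $i\ge C/2$. These objects contribute at least $C/2-k$ to $\sum_i\lambda_i^k$, and $d_i\ge e^{-r_i}\lambda_i^k$. Therefore $D=\Theta(C)$ and $B=O(1)$.

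Under either condition of Corollary 1, the errors in the hit and insertion rates are then $O(\sqrt{\log C/C})$ over polynomially many windows. Any fixed accuracy is retained for $e^{\Omega(C)}$ windows. This covers both exponents, $\alpha=1$ and $\alpha=0.5$, used for cost optimization in [1].

## 5 Instability for W ≠ L

**Theorem 2.** *For every $\theta>0$ with $\theta\ne1$, there are $k\ge2$, constants $\varepsilon_0,\delta_0,c_0>0$, and a sequence of instances with $C\to\infty$ such that:*

- *Each instance has two popularity classes and a window $L=\Theta(C)$. The RCW cache with windows $L$ and $W=\theta L$ has mean occupancy $(1+o(1))C$ and makes $\Theta(C)$ insertions per window.*
- *For every $\delta\in(0,\delta_0)$ there is a $t\in[2,c_0\ln(1/\delta)]$ with the following property. After a transfer start with $L_0=\lfloor(1+\delta)L\rfloor$, the LRU hit probability of request $\lfloor tL\rfloor$ differs from the RCW hit rate by at least $\varepsilon_0$, for all large $C$.*

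For comparison, when $\theta=1$, $k$ is fixed and $D=\Theta(C)$, Corollary 1 bounds the same difference by $O(\delta)+o(1)$. The proof of Theorem 2 occupies the rest of this section. Its constants may depend on $\theta$ and the chosen workload, but not on $\delta$ or $C$.

### 5.1 Response of One Object

Consider Poisson requests of rate $r$ and a deterministic window $u=1+x$, with $|x|\le1/2$. Let $\phi_j(t)$ be the probability that a request at time $t$ has count $j$. A gap longer than $y_0=2\max(1,\theta)$ always resets the count. The vector $\phi$ therefore satisfies
$$\phi=e^{-ry_0}e_1+\mathcal T_u\phi,\qquad(\mathcal T_u\phi)(t)=\int_0^{y_0}re^{-ry}\,T_{u(t)}(y)\,\phi(t-y)\,dy .$$
Here $e_1$ is the first unit vector, and $T_v(y)$ is the count transition matrix for gap $y$ and window $v$.

In the norm $\sup_t\|\phi(t)\|_1$, we have $\|\mathcal T_u\|\le1-e^{-ry_0}$ and $\|\mathcal T_u-\mathcal T_1\|=O(\|x\|_\infty)$. Let $\phi^\circ$ be the constant solution for $u=1$. Then $(\mathcal T_u-\mathcal T_1)\phi^\circ=x\psi+O(x^2)$ for a constant vector $\psi$. Hence
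$$\phi-\phi^\circ=(1-\mathcal T_u)^{-1}(\mathcal T_u-\mathcal T_1)\phi^\circ=(1-\mathcal T_1)^{-1}(x\psi)+O(\|x\|_\infty^2).$$

The object is in the list with probability $F=\mathcal A_u\phi_k$. All these operators are causal, so expanding the inverse in a Neumann series gives
$$F(t)=F_r^\circ+rJ_r\big(x+K_r*x\big)(t)+O\Big(\sup_{s\le t}x(s)^2\Big). \tag{12}$$
The kernel $K_r$ is bounded and integrable, and $J_r=e^{-r}\phi_k^\circ$ is the stationary insertion probability. Let $P_r=1+\widehat K_r$. By the same representation, $P_r(z)$ is jointly continuous, analytic in $\operatorname{Re}z>0$, and real-analytic in $r$.

To compute $P_r$, put
$$a_\theta(z)=\frac{r(1-e^{-\theta(r+z)})}{r+z},\quad G=\frac{a_\theta(z)}{a_\theta(0)},\quad Q=a_\theta(0)^{k-1},\quad \rho=\frac{1-a_\theta(z)}{1-a_1(z)},$$
where $a_1$ denotes $a_\theta$ with $\theta=1$. The insertion probability $J(t)$ satisfies $J=\mathcal A_{\theta u}^{k-1}\phi_1$ and $\phi_k=J+\mathcal A_u\phi_k$. Also,
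$$\phi_1(t)=\int_{\theta u(t)}^\infty re^{-ry}(1-\phi_k(t-y))\,dy+\int_{u(t)}^\infty re^{-ry}\phi_k(t-y)\,dy .$$

Let $\Delta$ denote the first-order response to $x=e^{zt}$, divided by $rJ_re^{zt}$. In the stationary solution, $e^{-\theta r}(1-\phi_k^\circ)=J_r(1/Q-1)$. The three equations therefore give
$$\Delta J=QG^{k-1}\Delta\phi_1+\frac{\theta}{e^{\theta r}-1}\sum_{j=0}^{k-2}G^j,\qquad \Delta\phi_k=\frac{1+\Delta J}{1-a_1},$$
$$\Delta\phi_1=-\theta(1/Q-1)-1+(a_\theta-a_1)\Delta\phi_k .$$
Put $Y=1+\Delta J$. Since $P_r=\Delta\phi_k-\Delta J$, elimination yields
$$P_r=1+\frac{a_1Y}{1-a_1}, \tag{13}$$
$$\big(1-Q(1-\rho)G^{k-1}\big)Y=1-\big(Q+\theta(1-Q)\big)G^{k-1}+\frac{\theta}{e^{\theta r}-1}\sum_{j=0}^{k-2}G^j. \tag{14}$$
For $\theta=1$ this recovers the $P_r$ of Section 3.2. At $z=0$, the right side of (14) is at least $1-Q$, because $(k-1)e^{-\theta r}\ge1-Q$. Thus $P_r(0)>0$.

Equations (13) and (14) have the following limits, locally uniformly in $\operatorname{Re}z>0$. Let $g_0(z)=(1-e^{-z})/z$. If $r\to0$ and then $k\to\infty$,
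$$P_r(z)\to P^0(z):=1+\frac{g_0(z)}{1-g_0(\theta z)}. \tag{15}$$
If $r\to\infty$ with $k=O(r)$, then $Q=\rho=1$ and $a_1=G=r/(r+z)$, up to errors exponentially small in $r$. Hence
$$P_r(z)=\sum_{j=0}^{k-1}\Big(\frac r{r+z}\Big)^j+o(1). \tag{16}$$

### 5.2 An Unstable Workload

**Lemma 5.** *For $\theta\ne1$ there are $k$, rates $r_1\ne r_2$, and positive weights with $\alpha_1+\alpha_2=1$, such that $\Phi=\alpha_1P_{r_1}+\alpha_2P_{r_2}$ has a zero in $\operatorname{Re}z>0$, while $P_{r_1}$ and $P_{r_2}$ have no common zero there.*

*Proof.* *Case $\theta<1$.* For $z=\mathrm i(2\pi+y)$ and small real $y$,
$$\operatorname{Re}\big(zP^0(z)\big)=y\,\frac{1-\cos2\pi\theta}{2\pi\theta\,|1-g_0(2\pi\mathrm i\theta)|^2}+O(y^2).$$
So there is an $\omega>0$ such that $-zP^0(z)$ has argument in $(-\pi/2,\pi/2)$ at $z=\mathrm i\omega$. As $\ell$ runs through $(0,2\pi/\omega)$, the argument of $1-e^{-\mathrm i\ell\omega}$ runs through that whole interval.

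Move $z$ slightly into the right half-plane. By continuity and the intermediate value theorem, there are $\ell,a>0$ with
$$P^0(z)+a(1-e^{-\ell z})/z=0 .$$
The function on the left is not identically zero, since it tends to 1 as $z\to+\infty$.

Take $r_2=k/\ell$. By (16), $P_{r_2}/r_2\to(1-e^{-\ell z})/z$ as $k\to\infty$. By (15) and Hurwitz's theorem, $P_{r_1}+(a/r_2)P_{r_2}$ has a zero in $\operatorname{Re}z>0$ for large $k$ and sufficiently small $r_1$. Normalize the weights.

*Case $\theta>1$.* Take $r=(\ln k)/\theta$ and $z=\zeta r/k$, and let $k\to\infty$. Locally uniformly in $\operatorname{Re}\zeta>0$, we have $Q\to e^{-1}$, $k(1-G)\to\zeta$, and $1-a_\theta=O(1/k)$. Since $e^{-r}=k^{-1/\theta}\gg1/k$, we also have $1-a_1\sim e^{-r}$ and $\rho\to0$. Thus
$$e^{-r}P_r(\zeta r/k)\to\frac{1-\vartheta e^{-\zeta}+\theta(1-e^{-\zeta})/\zeta}{1-e^{-1-\zeta}},\qquad\vartheta=e^{-1}+\theta(1-e^{-1})>1 .$$
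By Rouché's theorem, the numerator has a zero near $\ln\vartheta+2\pi\mathrm ij$ for every large integer $j$. By Hurwitz's theorem, $P_r$ has a zero in $\operatorname{Re}z>0$ for large $k$. Take $r_1=r$, any $r_2\neq r_1$, and a sufficiently small $\alpha_2$.

*Common zeros.* Keep $k$ and $r_1$ fixed. The function $P_{r_1}$ has countably many zeros $z$ in the open right half-plane. For each of them, $r\mapsto P_r(z)$ is real-analytic and tends to $k$ by (16), so it has countably many zeros. An arbitrarily small change in $r_2$ therefore removes all common zeros. A sufficiently small change preserves a zero of $\Phi$. ∎

For $\theta>1$, the limit has a simple interpretation. A dip in the window resets a group of objects together. They reach count $k$ at about the same time and cause a deeper dip.

### 5.3 Growth of the Error

Take the parameters of Lemma 5, and let $\mu_a=\alpha_a/(r_aJ_{r_a})$ for $a=1,2$. For $\nu\to\infty$, let class $a$ have $\lfloor\nu\mu_a\rfloor$ objects of popularity $r_a/L$, where
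$$L=\sum_a\lfloor\nu\mu_a\rfloor r_a,\qquad C=\Big\lfloor\nu\sum_a\mu_aF^\circ_{r_a}\Big\rfloor .$$
Use the Poisson times of Section 3.1. Below, $\delta$ is fixed, and $o(1)$ denotes convergence in probability as $\nu\to\infty$, uniformly on bounded time intervals.

**Law of large numbers:** On bounded time intervals, elapsed times and request counts divided by $L$ agree up to $o(1)$. The cache therefore compares gaps with thresholds $u(s)+o(1)$ and $\theta u(s)+o(1)$, where $u=1+\delta$ before request 1 and $u=w_-$ afterward.

We claim that the listed fraction of each class equals the probability $F(t)$ of Section 5.1 up to $o(1)$. This holds uniformly over all $u$ that equal $1+\delta$ before request 1 and are admissible afterward, and over all current windows $v$, with values in $[1/2,3/2]$.

To prove this, bracket $t$, $v$, and $u$ on $[t-T',t]$ with mesh $h$, as in Lemma 4, and widen the brackets by $h$. Call an object *ambiguous* if any of the following holds:

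- It has no gap longer than $y_0+1$ in this interval.
- It is requested in the grid cell of $t$.
- One of its gaps in the interval, or its age, lies inside the bracket of a threshold.

Every other object has the same status throughout the bracket. The probability of being ambiguous is arbitrarily small if $T'$ is large and $h$ is then small. There are finitely many brackets, so the ordinary law of large numbers proves the claim. Constant windows give the RCW statements in Theorem 2.

**Linear growth:** Write $\Phi=1+\widehat K$, where $K=\alpha_1K_{r_1}+\alpha_2K_{r_2}$. Since $\Phi\to1$ at infinity, it has finitely many zeros in any half-plane $\operatorname{Re}z\ge\xi'>0$. Let $\xi>0$ be the largest real part of a zero, and let $m+1$ be the largest multiplicity among the zeros with that real part. Put $E(t)=(1+t)^me^{\xi t}$.

Choose $\xi'\in(0,\xi)$ above the real parts of all other zeros. Subtracting from $\widehat K/\Phi$ its principal parts on $\operatorname{Re}z=\xi$ leaves a function with bounded $L^2$ norms on the vertical lines in $\operatorname{Re}z>\xi'$. By the Paley–Wiener theorem, the resolvent $R$ is the corresponding exponential polynomial plus a remainder in $e^{\xi't}L^2$.

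Let $y=1$ for $t<0$ and $y+K*y=0$ for $t\ge0$. Then $y(t)-1=-\Phi(0)\big(1-\int_0^tR\big)$, which has transform $-\Phi(0)/(z\Phi(z))$. Hence $|y|\le c_1E$ for some $c_1\ge1$.

We have $\Phi(0)>0$, and $P_{r_1}$ does not vanish at any zero of $\Phi$ in $\operatorname{Re}z>0$. Therefore
$$y_1(t):=(y+K_{r_1}*y)(t)=E(t)\big(q(t)+q_0(t)\big),$$
where $q$ is a nonzero finite sum of sinusoids, possibly including a constant, and $q_0(t)\to0$ as $t\to\infty$. The mean of $q^2$ over long intervals is bounded below. So there are $c_2,T_1>0$ such that every sufficiently late interval of length $T_1$ contains a time with $|y_1(t)|\ge c_2E(t)$.

**The LRU cache:** For small $\delta$, (12) and $\Phi(0)>0$ show that the transferred list exceeds $C$ by $\Theta(\delta\nu)$, with probability tending to one. The list is then full from request 1 on. Move the time origin to that request, which is a shift of $o(1)$.

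Let $\eta_0$ be a small constant, and consider times with $\delta E(t)\le\eta_0$. Suppose that $|x(s)|\le2c_1\delta E(s)$ for $0\le s<t$. As in Step 3 of Theorem 1, monotonicity in the current window gives $x(t)=O(\delta E(t))$. The capacity constraint and (12) then give
$$(x+K*x)(s)=O(\delta^2E(s)^2)+o(1)\qquad(0\le s\le t).$$
Subtract the equation for $\delta y$ and apply the resolvent. Since $E(t-s)\le e^{-\xi s}E(t)$ and $\int_0^\infty|R(s)|e^{-2\xi s}ds<\infty$, we obtain
$$|x(t)-\delta y(t)|\le c_3\delta^2E(t)^2+o(1). \tag{17}$$
For small $\eta_0$, this implies $|x(t)|\le\frac32c_1\delta E(t)$. By right-continuity, the supposition and (17) therefore hold as long as $\delta E(t)\le\eta_0$.

By (12) and (17), the number of listed objects of class 1 is
$$\nu\Big(\mu_1F^\circ_{r_1}+\alpha_1\delta y_1(t)+O(\delta^2E(t)^2)+o(1)\Big).$$
Let $t_\delta=O(\ln(1/\delta))$ solve $\delta E(t_\delta)=\eta_0$. For small $\delta$, choose a deterministic $t\in[t_\delta-T_1-1,\,t_\delta-1]$ with $t\geq2$ and $|y_1(t)|\ge c_2E(t)$. At this time, $\delta E(t)$ is at least a fixed multiple of $\eta_0$.

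If $\eta_0$ is small enough, the class 1 occupancy thus differs from its RCW value by at least $c_4\nu$, in a deterministic direction, with probability tending to one. The constant $c_4>0$ does not depend on $\delta$. Class 2 has the opposite deviation up to $o(\nu)$, since the total is $C$.

Request $\lfloor tL\rfloor$ occurs at time $t+o(1)$, and $y_1$ is continuous there. Every listed object has by then been requested since instantiation. The hit probability therefore differs from the RCW hit rate by at least $|r_1-r_2|c_4\nu/L-o(1)$. Since $L=\Theta(\nu)$, this proves Theorem 2. ∎

## 6 Related Work

For $k=1$, an RCW cache is Denning's working set [2]. Fagin [3] proved that it approximates LRU asymptotically. Che et al. [4] introduced the timer form of the approximation, which Fricker et al. [5] justified further. Jiang et al. [6] proved it for independent stationary request streams, with error $O(\sqrt{\log C/C})$ under regularity conditions. These arguments use the fact that the eviction age is a direct function of the recent requests, which fails for the policy studied here. Section 4.3 obtains the same order of error for every fixed $k\ge2$. We do not claim that this order is optimal.

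Garetto et al. [7] extended the approximation heuristically to several insertion policies, and Wang et al. [9] recently did so for CLOCK variants. The closest rigorous result that we know is that of Gast and Van Houdt [8] for $h$-LRU and LRU($m$). They prove convergence to differential equations over bounded intervals of rescaled time, and identify the fixed point with the timer approximation. Theorem 2 shows that a fixed point need not describe later behavior. Theorem 1 supplies the stability needed for exponentially long intervals, for the policy of [1].

The policy, the RCW expressions, and the use of state transfer are due to Carlsson and Eager [1]. They also suggest freezing the window during the transient period, and raise the question of sensitivity to its initial value. Our transfer start is a variant of that suggestion. Related insertion rules with externally fixed windows are analyzed in [10], [11]. For $k=2$, forgetting the candidates that are older than every cached object resembles stack pruning in LIRS [12].

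The resolvent method is standard for Volterra equations [13], and the use of a common phase sector comes from passivity theory [14]. Bracketing of monotone functions is standard for empirical processes [15], and the Cusa–Huygens inequalities are classical. To our knowledge, Lemma 2 and the resulting characterization of $W=L$ are new.

## 7 Conclusions

Under the independent reference model, $W=L$ makes the RCW operating point of a *Cache on kth request* LRU cache locally stable for every $k$ and every popularity distribution. Given sufficiently many insertions per window and one of our two starts, the RCW hit and insertion rates hold for the fixed-capacity cache over exponentially long periods. Every other ratio is unstable for some $k$ and some two-class workload.

Several questions remain open. We have not proved convergence from an arbitrary initial state, and so have not identified the stationary law of a cache that runs forever. In particular, our results do not cover the transient rule simulated in [1], which enlarges the window until the physical cache is full. The constants in Theorem 1 are not optimized. Finally, the value of $k$ in Theorem 2 depends on $\theta$ and may be large, so other ratios may still be safe for small $k$ or for Zipf popularities.
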